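# Power Loss in Partial Penalized Likelihood Ratio Tests of High Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial penalized Wald, score, and likelihood ratio tests agree with their oracle versions under the null hypothesis and under local alternatives. We ask what happens when the null is false by a larger amount. We study the local linear approximation (LLA) solutions in an ultra-high dimensional model whose inactive predictors are Gaussian. Under a fixed alternative, we find the exact limit of the normalized likelihood ratio statistic. The Wald and score tests are always consistent, but this limit can be negative at penalty levels for which the strong oracle property holds. The likelihood ratio test then has power tending to zero. This happens in every family with a nonconstant variance function, and in Poisson regression it happens at every constant multiple of the universal penalty level. In the linear model, the two-step test fails against large alternatives instead. For every admissible penalty level, we find the effect size, with its sharp constant, at which its power falls from one to zero.

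## 1 Introduction

A test of $\mathrm H_0:C\beta^*_{\mathcal M}=t$ in a high dimensional generalized linear model (GLM) must account for a large number of nuisance coefficients. Shi et al. (2019) place a folded-concave penalty on those coefficients alone, fit the model with and without the constraint, and form Wald, score, and likelihood ratio statistics from the two fits. Jacobson (2025) computes both fits with the LLA algorithm (Zou and Li, 2008; Fan et al., 2014). He proves that the two-step solutions equal the oracle estimators with probability tending to one, which is the *strong oracle property*. The three tests are therefore asymptotically equivalent.

These guarantees concern the null and alternatives within $O(\sqrt{r/n})$ of it, where $r$ is the number of constraints. The recent extension by Ham et al. (2026) also treats local alternatives. In classical theory this restriction is harmless, because the likelihood ratio statistic only grows as $t$ moves away from the estimate. Here, however, the reduced model selects its own predictors. When the null is false, it can use inactive predictors to repair the lack of fit, and in doing so it fits some of the noise.

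In this paper, we ask whether a false null can end up fitting the data better than the true model. We show that it can, and we determine when.

Our first results concern fixed alternatives. We express the limit of the likelihood ratio statistic through a low dimensional convex problem (Theorem 3.1). The Gaussian family is the only one for which this limit is always positive (Corollary 3.1). The test can fail even in a two-sample Poisson comparison (Theorem 3.3).

Our second results concern the linear model. We find the residual sum of squares of the reduced two-step solution for alternatives of every size (Theorem 4.1). The power drops from one to zero at an explicit threshold, which is of order $(\log p)^{3/2}$ when $\lambda\asymp\sqrt{\log p/n}$. As a result, the confidence set obtained by inverting the test has infinite expected volume.

To our knowledge, the power of these tests against non-local alternatives has not been determined before when $p>n$. The classical example of power loss at distant alternatives concerns the Wald test (Hauck and Donner, 1977), which is unaffected here. Bellec (2018) bounds the prediction error of a lasso whose penalty is too small for the noise. Exact asymptotics are available for convex estimators when $p\asymp n$ (Bayati and Montanari, 2012; Sur et al., 2019) and for minimum $\ell_1$-norm interpolation when $p\gg n$ (Wang et al., 2022). Our problem requires the fitted loss after a data-dependent reweighting, which those results do not provide. Our proofs draw on Gluskin's (1989) observation that a Gaussian polytope contains a large ball. They also use the idea of deriving the law of the lasso from its optimality conditions (Zhou, 2014).

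Section 2 defines the tests and states our assumptions. Section 3 treats fixed alternatives, Section 4 treats large alternatives in the linear model, and Section 5 concludes. All proofs are in the appendix.

### Notation

We write $L=\log p$ and $x_+=\max\{x,0\}$. For a matrix $A$, we write $A'$ for its transpose, $A_j$ for its $j$th column, and $A_T$ for its columns indexed by $T$. The Euclidean and operator norms are both written $\|\cdot\|$. "Whp" means with probability tending to one, and $X_n\sim Y_n$ means $X_n/Y_n\to_p1$.

## 2 Partial Penalized Tests

We observe i.i.d. pairs $(x_i,y_i)$, $i=1,\dots,n$. Given $x\in\mathbb R^p$, the response has density $\exp\{-\ell(x'\beta^*;y)/\phi^*\}$ with respect to a fixed measure, where $\ell(\eta;y)=b(\eta)-y\eta$. The matrix $C$ is fixed and has full row rank $r$. Let $h=C\beta^*_{\mathcal M}-t$, and define
$$\ell_n(\beta)=\frac1n\sum_{i=1}^n\ell(x_i'\beta;y_i),\qquad Q_n(\beta)=\ell_n(\beta)+\sum_{j\notin\mathcal M}p_\lambda(|\beta_j|).$$
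The penalty is either SCAD, with $p'_\lambda(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ and $a>2$, or MCP, with $p_\lambda'(x)=(\lambda-x/a)_+$ and $a>1$. Both satisfy
$$\lambda-x/a\le p_\lambda'(x)\le\lambda,\qquad p'_\lambda(x)=0\ \text{ for }x\ge a\lambda. \tag{2.1}$$

As in Jacobson (2025), the LLA algorithm starts from the lasso estimator $\hat\beta^{(0)}$ with level $\lambda_{\rm lasso}$. It then computes
$$\hat\beta^{(l)}\in\operatorname*{arg\,min}_\beta\ \ell_n(\beta)+\sum_{j\notin\mathcal M}w_j|\beta_j|,\qquad w_j=p'_\lambda(|\hat\beta^{(l-1)}_j|),\qquad l=1,\dots,B.$$
The output is the full model estimator $\hat\beta_a$. Imposing $C\beta_{\mathcal M}=t$ at each step gives the reduced model estimator $\hat\beta_0$.

Let $H_a$ and $H_0$ be the Hessians of $\ell_n$ at the two estimators, each restricted to the union of $\mathcal M$ and that estimator's support. Let $g_0$ be the corresponding gradient at $\hat\beta_0$. Given a positive, consistent estimator $\hat\phi$ of $\phi^*$, the test statistics are
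$$T_W=\frac n{\hat\phi}(C\hat\beta_{a,\mathcal M}-t)'\{C(H_a^{-1})_{\mathcal M,\mathcal M}C'\}^{-1}(C\hat\beta_{a,\mathcal M}-t),$$
$$T_S=\frac n{\hat\phi}\,g_0'H_0^{-1}g_0,\qquad T_L=\frac{2n}{\hat\phi}\{\ell_n(\hat\beta_0)-\ell_n(\hat\beta_a)\}.$$
We use the Moore–Penrose inverse if $H_0$ is singular. We also consider
$$T_Q=\frac{2n}{\hat\phi}\{Q_n(\hat\beta_0)-Q_n(\hat\beta_a)\},$$
which retains the penalty, as Fan and Peng (2004) and Wang and Cui (2013) do for $p\ll n$. Each test rejects when its statistic exceeds a fixed upper quantile of $\chi^2(r)$.

Let $\mathcal S=\{j\notin\mathcal M:\beta_j^*\ne0\}$. The full and reduced *oracle estimators* minimize $\ell_n$ over vectors supported on $\mathcal M\cup\mathcal S$, without and with the constraint. We split $x=(u,z)$ and $\beta=(\theta,\gamma)$, where $u$ and $\theta$ hold the $d$ coordinates in $\mathcal M\cup\mathcal S$. The corresponding design matrices are $U$ and $Z$. Define
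$$\Theta_0=\{\theta:C\theta_{\mathcal M}=t\},\qquad v=b''(u'\theta^*),\qquad \kappa_*=\phi^*\mathrm Ev,\qquad \kappa_n=\frac{n\lambda^2}{2L}.$$
Thus $\kappa_*$ is the average noise variance, and $\kappa_n=\kappa_*$ gives the universal penalty level. We call $\lambda$ *admissible* if $\lambda\to0$ and $\liminf\kappa_n>\kappa_*$.

We assume the following throughout.

- **(A1)** $b\in C^3(\mathbb R)$, $b''>0$, and $|b'''|\le K_0b''$ for a constant $K_0$.
- **(A2)** $\theta^*$ and the law of $u$ are fixed, $\mathrm E[uu']$ is nonsingular, and $\mathrm Ee^{s\|u\|}<\infty$ for all $s$.
- **(A3)** $z$ is $N(0,\Sigma)$ and independent of $(u,y)$. The matrix $\Sigma$ has unit diagonal, and its eigenvalues are bounded away from $0$ and $\infty$.
- **(A4)** $L/\log n\to\infty$ and $L/n\to0$.
- **(A5)** $\lambda$ and $\lambda_{\rm lasso}$ are admissible.

Condition (A1) covers linear, logistic, and Poisson regression. The hypothesized value $t$ may depend on $n$ unless we say that it is fixed. Our first result confirms that the known guarantees hold in this setting.

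**Lemma 2.1.** *Whp, the initial weights equal $0$ on $\mathcal S$ and $\lambda$ outside $\mathcal M\cup\mathcal S$, and $\hat\beta_a$ equals the full oracle estimator. If $h\to0$, then $\hat\beta_0$ equals the reduced oracle estimator whp.*

The tests therefore have the size and local power of the oracle tests. Condition (A5) is essentially necessary for this. If $\limsup\kappa_n<\kappa_*$, then Lemma A.1(b) shows that the oracle estimator violates the optimality conditions of the LLA step.

## 3 Power Against Fixed Alternatives

### 3.1 Limits of the test statistics

For $\theta\in\mathbb R^d$ and $c\ge0$, define random variables $\eta_{\theta,c}$ and $\rho_{\theta,c}$ as the unique solution of
$$\eta=u'\theta+c\rho,\qquad\rho=y-b'(\eta). \tag{3.1}$$
The inactive predictors will turn out to move each linear predictor by a common multiple $c$ of its own residual, as in (3.1). Define
$$M(\theta,c)=\mathrm E\big[\ell(\eta_{\theta,c};y)-\ell(u'\theta^*;y)\big]+\frac c2\big(\mathrm E\rho_{\theta,c}^2+\kappa\big).$$
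For $\kappa>\kappa_*$, this function is strictly convex and has a unique minimizer $(\theta^\circ,c^\circ)$ over $\Theta_0\times[0,\infty)$, as we show in Lemma A.2. Put
$$V=M(\theta^\circ,c^\circ),\qquad\Delta=V-\kappa c^\circ.$$

**Theorem 3.1.** *Suppose that $h\neq0$ and $B\ge1$ are fixed and that $\kappa_n\to\kappa\in(\kappa_*,\infty)$. Then $V>0$,*
$$\frac{T_L}{2n}\to_p\frac{\Delta}{\phi^*},\qquad\frac{T_Q}{2n}\to_p\frac V{\phi^*},$$
*and there is an $\epsilon>0$ such that $\min\{T_W,T_S\}\ge\epsilon n$ whp.*

The tests based on $T_W$, $T_S$, and $T_Q$ are therefore consistent. The power of the likelihood ratio test tends to one if $\Delta>0$ and to zero if $\Delta<0$. The term $\kappa c^\circ$ is the limiting penalty paid by the reduced model, which $T_L$ omits. The limits do not depend on $\Sigma$, on $B$, or on the choice between SCAD and MCP.

### 3.2 When the likelihood ratio test is inconsistent

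Let $K=\mathrm E[vuu']$ and $J=\mathrm E[v^2uu']$. Let $\vartheta_h$ minimize $\vartheta'K\vartheta$ subject to $C\vartheta_{\mathcal M}=-h$.

**Theorem 3.2.** *Fix the law of $(u,y)$ and vary $t$. As $h\to0$, uniformly in $\kappa>\kappa_*$,*
$$2\Delta=\vartheta_h'K\vartheta_h-\frac{\mathrm Ev}{\mathrm Ev^2}\big\{\vartheta_h'J\vartheta_h-(\kappa-\kappa_*)\big\}_++o(\|h\|^2).$$

The first term is the usual gain in likelihood. When $\kappa$ is close enough to $\kappa_*$, the second term is larger provided that
$$\frac{\vartheta_h'J\vartheta_h}{\vartheta_h'K\vartheta_h}>\frac{\mathrm Ev^2}{\mathrm Ev}. \tag{3.2}$$
Condition (3.2) says that the departure from the null is concentrated on observations with high variance. The penalty controls the raw residuals, while the likelihood measures standardized residuals. The reduced fit gains likelihood by leaving its residuals where the variance is large.

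**Corollary 3.1.** *If $b''$ is constant, then $\Delta>0$ whenever $h\ne0$ and $\kappa>\kappa_*$. If $b''$ is not constant, then there is a two-group design with the following property. For arbitrarily small fixed $h\neq 0$, the likelihood ratio test of $\theta_1^*=t$ has power tending to zero at some $\lambda$ that is admissible both at the true parameter and at the null point $(t,\theta_2^*)$.*

The failure is not confined to penalty levels near the universal one.

**Theorem 3.3.** *Let $u=(u_1,1)$, where $u_1$ is Bernoulli with mean $\pi\in(0,1)$. Let $y$ be Poisson with mean $\mu R^{u_1}$, where $R\ne1$, and test $\theta_1^*=0$. If $\kappa=A\kappa_*$ with $A>1$, then*
$$\lim_{\mu\to\infty}2\Delta=A\,\frac{(1-\pi+\pi R)^2}{R}-1.$$

For $R=(1-\pi)/\pi$, the limit is $4A\pi(1-\pi)-1$. Hence, however large the constant $A$ is, there is a fixed two-sample problem in which the test has no asymptotic power. For example, with $\pi=0.05$, a rate ratio of $4$, and a large enough baseline mean, the test fails for any given $A\in(1,3]$.

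## 4 Power Against Large Alternatives

Shi et al. (2019) and Jacobson (2025) assume $\kappa_n\to\infty$, a case that Section 3 does not cover. We now allow every admissible $\lambda$ and show that the test loses power even in the Gaussian family. We assume

- **(A6)** $x$ is $N(0,I_p)$, $y$ given $x$ is $N(x'\beta^*,\sigma^2)$, $L/(\log n)^2\to\infty$, and $B=2$.

Let $t=t_n$ be arbitrary. We measure the size of the alternative by
$$\tau^2=\sigma^2+h'(CC')^{-1}h.$$
Let $\mathrm{RSS}_0$ be the residual sum of squares of $\hat\beta_0$. By Lemma 2.1,
$$\hat\phi T_L/n=\mathrm{RSS}_0/n-\sigma^2+o_p(1).$$

**Theorem 4.1.** *Suppose that* (A6) *holds, and define*
$$\mathcal R_n(\tau)=\frac{8a^4\kappa_n^2L^3}{3\tau^2}+\frac{a\kappa_n^{3/2}}{\tau},\qquad\delta=\frac{2aL\sqrt{\kappa_n}}{\tau}.$$

*(a) If $n\delta\to\infty$, then $\mathrm{RSS}_0/n\sim\min\{\tau^2,\ \kappa_n,\ \mathcal R_n(\tau)\}$.*

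*(b) If $n\delta=O(1)$, then $\mathrm{RSS}_0/n\to_p0$. If $n\delta\to0$, then $\mathrm{RSS}_0=T_S=0$ whp.*

As the alternative grows, $T_L$ first follows the oracle statistic, then levels off, and finally decreases through zero. Define $\tau_n^*$ by $\mathcal R_n(\tau_n^*)=\sigma^2$. When $\kappa_n=o(L^3)$,
$$\tau_n^*\sim\sqrt{8/3}\;\frac{a^2\kappa_n(\log p)^{3/2}}{\sigma}.$$

**Corollary 4.1.** *Suppose that* (A6) *holds and $n\|h\|^2\to\infty$. The power of the Wald test tends to one. The power of the likelihood ratio test tends to one if $\limsup\tau/\tau_n^*<1$, and to zero if $\liminf\tau/\tau_n^*>1$.*

The corollary holds along every sequence $t_n$, so the acceptance probability tends to one uniformly over $\{t:\tau\ge2\tau_n^*\}$. By Fubini's theorem, the likelihood ratio confidence set has infinite expected volume for all large $n$.

*Remark.* The collapse is caused by the second LLA step. After one step, the mean squared residual is asymptotic to $\min\{\tau^2,\kappa_n\}$ by (A.4), and no collapse occurs. Under the null, the two steps agree whp.

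In practice, $\lambda$ is chosen for the reduced model by minimizing $n\ell_n(\hat\beta_0)+c_n\|\hat\beta_0\|_0$, where $c_n=L\log\log n$ in our regime (Jacobson, 2025). This does not prevent the collapse.

**Corollary 4.2.** *Suppose that* (A6) *holds and $c_n=o(n)$. Let $\lambda$ be chosen by this criterion from a fixed number of admissible sequences, at least one of which is $O(c_n/\sqrt n)$. If $\tau/(c_n^2\sqrt L)\to\infty$, then the power of the likelihood ratio test tends to zero.*

## 5 Concluding Remarks

The strong oracle property gives the partial penalized likelihood ratio test its size and local power, but it does not make the test consistent. Two remedies follow from our results. Retaining the penalty in the statistic restores consistency against fixed alternatives, by Theorem 3.1. Alternatively, both models can be refitted without a penalty on the union of $\mathcal M$ and the support of $\hat\beta_a$. By Lemma 2.1, this gives the oracle statistic for all $t$ simultaneously, whp.

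Our results are asymptotic, and the exact limits rely on Gaussian inactive predictors and fixed $d$. Section 3 treats deterministic $\lambda$ only. Theorem 4.1 shows that the score test also fails eventually, but we have not located its threshold.

## Appendix A: Theoretical Proofs

### A.1 Proofs of preliminary results

**Lemma A.1.** *(a) If $f\in\mathbb R^n$ is independent of $Z$, then $\|Z'f\|_\infty\le\sqrt{2L}\|f\|$ whp.*

*(b) $\inf_{\|f\|=1}\|Z'f\|_\infty\ge(1-o_p(1))\sqrt{2L}$.*

*Proof.* Let $\bar\Phi$ be the standard normal tail function. Part (a) fails with probability at most $2p\bar\Phi(\sqrt{2L})\to0$.

For (b), fix $\epsilon\in(0,1)$. The restricted invertibility theorem (Spielman and Srivastava, 2012) gives a set $I$ with $|I|\ge\lfloor\epsilon^2(p-d)/\|\Sigma\|\rfloor$ and $\lambda_{\min}(\Sigma_{I,I})\ge(1-\epsilon)^2$. By Anderson's inequality, for a fixed unit vector $f$ and large $n$,
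$$\Pr\{\|Z'f\|_\infty\le(1-\epsilon)^2\sqrt{2L}\}\le\{1-2\bar\Phi((1-\epsilon)\sqrt{2L})\}^{|I|}\le\exp(-p^\epsilon).$$
By (A4), we can take a union bound over a $1/n$-net of the sphere with at most $(3n)^n$ points. The bound extends to the sphere because $\max_j\|Z_j\|\le2\sqrt n$ whp. ∎

Condition (A1) gives $b''(\eta+s)\le e^{K_0|s|}b''(\eta)$ and $b''=O(1+|b'|)$. The first bound implies that, for $|s|\le1$,
$$\log\mathrm E[e^{s\{y-b'(u'\theta^*)\}}\mid u]=O(s^2v).$$
Taking $s=\pm(1+v)^{-1/2}$ and using (A2) shows that $y$ has moments of all orders. These bounds justify the laws of large numbers and the differentiation under expectations used below.

*Proof of Lemma 2.1.* Consider the lasso fitted on $U$ alone, the full oracle estimator, and, when $h\to0$, the reduced oracle estimator. Each is a function of $(U,y)$. Each converges to $\theta^*$, because its convex objective converges locally uniformly to a function uniquely minimized at $\theta^*$. Each residual vector $f$ therefore satisfies $\|f\|^2/n\to_p\kappa_*$.

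By Lemma A.1(a) and (A5), $\|Z'f\|_\infty/n<\min\{\lambda,\lambda_{\rm lasso}\}$ whp. This strict inequality and strict convexity in $\theta$ show that the restricted lasso is the unique lasso solution. This gives the stated weights. By the same reasoning, each oracle estimator uniquely solves its LLA step with those weights. It then reproduces the same weights for the next step. ∎

**Lemma A.2.** *For $\kappa>\kappa_*$, the function $M$ is $C^2$ and strictly convex, and $(\theta^\circ,c^\circ)$ exists and is unique. If $h\ne0$, then $V>0$. With $\rho^\circ=\rho_{\theta^\circ,c^\circ}$,*
$$\mathrm E[\rho^\circ u]\perp\Theta_0-\theta^\circ,\qquad\mathrm E(\rho^\circ)^2\le\kappa,\qquad c^\circ\{\mathrm E(\rho^\circ)^2-\kappa\}=0. \tag{A.1}$$

*Proof.* Differentiating (3.1) gives
$$d\rho=-\omega(u'd\theta+\rho\,dc),\qquad \omega=\frac{b''(\eta)}{1+cb''(\eta)}.$$
In particular, $|\rho_{\theta,c}|\le|\rho_{\theta,0}|$ and $\omega=O(1+|y|+|\rho_{\theta,0}|)$. It follows that
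$$\nabla M=\Big(-\mathrm E[\rho u],\ \tfrac12(\kappa-\mathrm E\rho^2)\Big),\qquad\nabla^2M=\mathrm E\Big[\omega\begin{pmatrix}u\\\rho\end{pmatrix}\begin{pmatrix}u\\\rho\end{pmatrix}'\Big].$$
Given $u$, the variable $\rho$ is a strictly increasing function of the nondegenerate variable $y$. The coordinates of $(u,\rho)$ are thus linearly independent, and the Hessian is positive definite.

At $(\theta^*,0)$ we have $M=0$ and $\nabla M=(0,(\kappa-\kappa_*)/2)$. This point is therefore the unique minimizer over $\mathbb R^d\times[0,\infty)$, and $M$ has bounded level sets. The claims follow, with (A.1) being the first order conditions. ∎

By (A.1), $\Delta=\mathrm E[\ell(\eta_{\theta^\circ,c^\circ};y)-\ell(u'\theta^*;y)]$.

### A.2 Proofs of results for fixed alternatives

*Proof of Theorem 3.1.* Let $\eta^\circ,\rho\in\mathbb R^n$ hold the solutions of (3.1) at $(\theta^\circ,c^\circ)$ for the $n$ observations. They are independent of $Z$. Put $g=Z'\rho/n$. By Lemma A.1(a) and (A.1), $\|g\|_\infty\le(1+o_p(1))\lambda$. Define
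$$F_n(\theta,\gamma)=\ell_n(\theta,\gamma)+\lambda\|\gamma\|_1,\qquad F^\circ=\frac1n\sum_i\ell(\eta_i^\circ;y_i)+\kappa c^\circ.$$

Call a random sequence $(\theta,\gamma)$ *nearly optimal* if $\theta\in\Theta_0$, the quantity $\|\theta\|+\lambda\|\gamma\|_1$ is bounded by a constant whp, and $F_n(\theta,\gamma)\le F^\circ+o_p(1)$. In Parts 1 and 2, we show that every nearly optimal sequence satisfies
$$F_n-F^\circ\to_p0,\qquad\theta\to_p\theta^\circ,\qquad\|\gamma\|\to_p0,\qquad\lambda\|\gamma\|_1\to_p\kappa c^\circ. \tag{A.2}$$

**Part 1.** Let $\eta=U\theta+Z\gamma$ and
$$\mathcal B=\frac1n\sum_i\{b(\eta_i)-b(\eta_i^\circ)-b'(\eta_i^\circ)(\eta_i-\eta_i^\circ)\}\ge0.$$
Expanding the loss around $\eta^\circ$ gives the identity
$$F_n-F^\circ=\mathcal B+(\lambda\|\gamma\|_1-g'\gamma)-\tfrac1n\rho'U(\theta-\theta^\circ)+c^\circ(\tfrac1n\|\rho\|^2-\kappa).$$
The last two terms are $o_p(1)$ by (A.1), and the second is at least $-o_p(1)$. Hence $F_n-F^\circ$, $\mathcal B$, and $\lambda\|\gamma\|_1-g'\gamma$ are all $o_p(1)$.

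A summand of $\mathcal B$ is bounded away from zero when $\eta_i^\circ$ is bounded and $|\eta_i-\eta_i^\circ|$ is bounded away from zero. With $\psi(s)=\min\{|s|,1\}$, we conclude that
$$\frac1n\sum_i\psi(\eta_i-\eta_i^\circ)=o_p(1). \tag{A.3}$$

**Part 2.** Let $Z^*$ be an independent copy of $Z$. Define
$$g^*=Z^{*\prime}\rho/n,\qquad \tilde Z=Z+\rho\rho'(Z^*-Z)/\|\rho\|^2.$$
Given $(U,y,g)$, the rows $\tilde z_i$ of $\tilde Z$ are i.i.d. $N(0,\Sigma)$. With $\vartheta=\theta-\theta^\circ$, we have
$$\eta-\eta^\circ=U\vartheta+s\rho+\tilde Z\gamma,\qquad s=\frac{n(g-g^*)'\gamma}{\|\rho\|^2}-c^\circ,$$
and $s$ is bounded by a constant whp.

Fix $\epsilon\in(0,1)$ and let $T=\{j:|g_j|>(1-\epsilon)\lambda\}$. The normal tail bound and Markov's inequality give $|T|\le p^{2\epsilon}$ whp. By Part 1,
$$\epsilon\lambda\|\gamma_{T^c}\|_1\le\lambda\|\gamma\|_1-g'\gamma+o_p(1)=o_p(1).$$
Thus, for a constant $C_1$ not depending on $\epsilon$, the vector $\gamma$ belongs whp to
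$$\mathcal K=\{\gamma:\lambda\|\gamma\|_1\le C_1,\ \lambda\|\gamma_{T^c}\|_1\le\sqrt\epsilon\}.$$
For an independent $N(0,\Sigma)$ vector $\xi$, the Gaussian maximal inequality gives
$$\mathrm E_\xi\sup_{\mathcal K}|\xi'\gamma|=O(\sqrt{\epsilon L}/\lambda)=O(\sqrt{\epsilon n}).$$

This bound has two consequences, conditionally on $(U,y,g)$. First, $\sup_{\mathcal K}|g^{*\prime}\gamma|$ has mean $O(\sqrt\epsilon)$. Second, consider the deviation of $n^{-1}\sum_i\psi(u_i'\vartheta+s\rho_i+\tilde z_i'\gamma)$ from its mean. Its supremum over bounded $(\vartheta,s)$ and $\gamma\in\mathcal K$ has mean $O(\sqrt\epsilon)+O_p(n^{-1/2})$. This follows from symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), since $\psi$ is 1-Lipschitz and $\psi(0)=0$.

As $\epsilon$ is arbitrary, we obtain $g^{*\prime}\gamma=o_p(1)$. From (A.3), we also obtain
$$\frac1n\sum_i\mathrm E_W\,\psi(u_i'\vartheta+s\rho_i+\|\Sigma^{1/2}\gamma\|W)=o_p(1),$$
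where $W$ is standard normal.

Now $\mathrm E\psi(m+\varsigma W)$ is at least $\mathrm E\psi(\varsigma W)$ by Anderson's inequality, and at least $\psi(m)/2$ by symmetry. The first bound gives $\|\gamma\|\to_p0$. The second gives $(\vartheta,s)\to_p0$, by the uniform law of large numbers and the linear independence of $(u,\rho^\circ)$. Finally,
$$\lambda\|\gamma\|_1=g'\gamma+o_p(1)=c^\circ\|\rho\|^2/n+o_p(1)\to_p\kappa c^\circ.$$
This proves (A.2).

**Part 3.** By Lemma A.1(b) and linear programming duality, there is a $\gamma^\circ$ with
$$Z\gamma^\circ=c^\circ\rho,\qquad \|\gamma^\circ\|_1\le(1+o_p(1))\,c^\circ\|\rho\|/\sqrt{2L}.$$
Then $(\theta^\circ,\gamma^\circ)$ is nearly optimal. By (A.2), it belongs whp to the compact convex set
$$\mathcal C=\{(\theta,\gamma):\theta\in\Theta_0,\ \|\theta-\theta^\circ\|\le1,\ \|\gamma\|\le1,\ \lambda\|\gamma\|_1\le\kappa c^\circ+1\}.$$

Suppose that $\|\hat\gamma^{(l-1)}\|\to_p0$, as holds for $l=1$ by the proof of Lemma 2.1. By (2.1), the objective in step $l$ differs from $F_n$ by at most
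$$\lambda\|\theta\|_1+\|\hat\gamma^{(l-1)}\|\|\gamma\|,$$
which is $o_p(1)$ uniformly on $\mathcal C$. Every minimizer over $\mathcal C$ is therefore nearly optimal and satisfies (A.2). In particular, these minimizers lie in the relative interior of $\mathcal C$ whp. By convexity, they are exactly the solutions of step $l$. Induction shows that $\hat\beta_0$ satisfies (A.2).

Lemma 2.1 gives $\ell_n(\hat\beta_a)\to_p\mathrm E\ell(u'\theta^*;y)$, and the limit of $T_L$ follows. Since $0\le\lambda x-p_\lambda(x)\le x^2/2$, we also have $Q_n(\hat\beta_0)=F^\circ+o_p(1)$. This gives the limit of $T_Q$.

**Part 4.** The claim about $T_W$ follows from Lemma 2.1. For $T_S$, convexity of $\ell_n$ and the optimality conditions of the last step give
$$\nabla_{\mathcal M}\ell_n(\hat\beta_0)'(\hat\beta_{0,\mathcal M}-\beta^*_{\mathcal M})\ge\ell_n(\hat\beta_0)-\ell_n(\beta^*)+\sum_jw_j|\hat\gamma_j|-O_p(\lambda)\to_pV.$$
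Hence $\|\nabla_{\mathcal M}\ell_n(\hat\beta_0)\|$ is bounded away from zero whp.

The residual vector $f$ satisfies $\|Z'f\|_\infty\le n\lambda$, so $\|f\|^2=O(n)$ whp by Lemma A.1(b). Since $b''=O(1+|b'|)$, the Cauchy–Schwarz inequality gives $\|(H_0)_{\mathcal M,\mathcal M}\|=O(1)$ whp. The vector $g_0$ is in the range of $H_0$, so
$$g_0'H_0^{-1}g_0\ge\|\nabla_{\mathcal M}\ell_n(\hat\beta_0)\|^2/\|(H_0)_{\mathcal M,\mathcal M}\|.$$
This completes the proof. ∎

*Proof of Theorem 3.2.* Write $M=M_*+c(\kappa-\kappa_*)/2$, where $M_*$ does not depend on $\kappa$. At $(\theta^*,0)$, the convex function $M_*$ has value zero, gradient zero, and Hessian $\operatorname{diag}(K,\phi^*\mathrm Ev^2)$. We have
$$M_*(\theta^\circ,c^\circ)\le V\le M_*(\theta^*+\vartheta_h,0)=\tfrac12\vartheta_h'K\vartheta_h+o(\|h\|^2).$$
Thus $\vartheta=\theta^\circ-\theta^*$ and $c^\circ$ are $O(\|h\|)$. The definition of $\vartheta_h$ gives
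$$\vartheta'K\vartheta=\vartheta_h'K\vartheta_h+(\vartheta-\vartheta_h)'K(\vartheta-\vartheta_h).$$
Expanding $M_*(\theta^\circ,c^\circ)$ now shows that $\vartheta=\vartheta_h+o(\|h\|)$ and $2V=\vartheta_h'K\vartheta_h+o(\|h\|^2)$.

Next,
$$\mathrm E\rho_{\theta^\circ,0}^2=\kappa_*+\mathrm E\{b'(u'\theta^\circ)-b'(u'\theta^*)\}^2=\kappa_*+\vartheta_h'J\vartheta_h+o(\|h\|^2).$$
On $[0,c^\circ]$, we have $\partial_c\mathrm E\rho^2_{\theta^\circ,c}=-2\phi^*\mathrm Ev^2+o(1)$. Condition (A.1) therefore gives
$$c^\circ=\frac{(\mathrm E\rho^2_{\theta^\circ,0}-\kappa)_+}{2\phi^*\mathrm Ev^2+o(1)}.$$
This is nonzero only if $\kappa=\phi^*\mathrm Ev+O(\|h\|^2)$. Substituting into $\Delta=V-\kappa c^\circ$ proves the result. ∎

*Proof of Corollary 3.1.* If $b''$ is constant, then $2b''\Delta=\mathrm E(\rho^\circ)^2-\kappa_*$. This equals $\kappa-\kappa_*>0$ when $c^\circ>0$. When $c^\circ=0$, it is positive because $\theta^\circ\ne\theta^*$.

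Otherwise, choose $\theta_1^*$ with $b'''(\theta_1^*)\ne0$, and choose $\theta_2^*\ne0$ with $v_2=b''(\theta_2^*)<v_1=b''(\theta_1^*)$. Let $u$ be uniform on $\{(1,0),(0,1)\}$. Then $\vartheta_h=(-h,0)$, and (3.2) becomes $v_1>(v_1^2+v_2^2)/(v_1+v_2)$, which holds. With $\kappa=\kappa_*+|h|^3$, Theorem 3.2 gives $\Delta<0$ for all small $h\neq0$. Choosing the sign of $h$ so that $b''(t)<v_1$ makes $\lambda$ admissible at the null point as well. ∎

*Proof of Theorem 3.3.* Write $\theta=(0,\log\mu+s_1)$ and $c=s_2/\sqrt\kappa$, with $(s_1,s_2)$ in a compact subset of $\mathbb R\times(0,\infty)$. Let $\mathcal E=\{|y-\mu R^{u_1}|\le\mu^{2/3}\}$. Its complement has probability smaller than every power of $1/\mu$. Both $|\rho|$ and $\ell(\eta;y)-\inf\ell(\cdot\,;y)$ are at most their values at $c=0$, which are polynomially bounded in $y$ and $\mu$. We may therefore restrict the expectations below to $\mathcal E$.

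On $\mathcal E$, the solution $\eta$ lies between $\theta_2$ and $\log y$, so $\rho=(\eta-\theta_2)/c=O(\sqrt\mu)$. Hence $\eta=\log(y-\rho)=\log\mu+u_1\log R+o(1)$, and uniformly
$$\rho/\sqrt\kappa=(u_1\log R-s_1)/s_2+o(1).$$
The gradient of $M/\sqrt\kappa$ in $(s_1,s_2)$ thus converges locally uniformly to the gradient of
$$\frac{\mathrm E(u_1\log R-s_1)^2}{2s_2}+\frac{s_2}2.$$
This function is uniquely minimized at $s_1=\pi\log R$ and $s_2=\sqrt{\pi(1-\pi)}\,|\log R|$. By convexity, the minimizer of $M$ converges to this point. Thus $(\rho^\circ)^2/\kappa\to(u_1-\pi)^2/\{\pi(1-\pi)\}$ on $\mathcal E$.

When $y-e^\eta=o(y)$, we have $2\{\ell(\eta;y)-\inf\ell(\cdot\,;y)\}=(1+o(1))(y-e^\eta)^2/y$. Applying this to $\eta_{\theta^\circ,c^\circ}$ and to $u'\theta^*$, with $\kappa=A\mu(1-\pi+\pi R)$, gives
$$2\Delta\to A(1-\pi+\pi R)\Big(\frac{1-\pi}R+\pi\Big)-1,$$
which is the stated limit. ∎

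### A.3 Supporting lemmas for the linear model

We first remove the unpenalized coordinates. Let $\bar\theta$ be the Euclidean projection of $\theta^*$ on $\Theta_0$, so that $\bar\theta_{\mathcal S}=\theta^*_{\mathcal S}$. Let $U_0=UO$, where the columns of $O$ are an orthonormal basis of $\Theta_0-\bar\theta$. The vector $y-U\bar\theta$ is $N(0,\tau^2I_n)$ and independent of $(U_0,Z)$.

Project the data on the orthogonal complement of the columns of $U_0$, which has dimension $N=n-d+r$. This gives an $N(0,\tau^2I_N)$ response $Y$ and an independent standard Gaussian design, which we again call $Z$. By Lemma 2.1, the first LLA step is whp the lasso of $Y$ on $Z$.

Given $U_0$ and the projected data, $\hat\theta^{(1)}$ is normal with mean $\bar\theta$. For $j\in\mathcal S$, a normal variable with mean $\theta_j^*$ lies in $[-a\lambda,a\lambda]$ with probability $O(\lambda)$, whatever its variance. The set $\mathcal S$ is therefore unpenalized in the second step too, whp.

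By duality, the residuals $\rho_1$ and $\rho_2$ of the two steps are the Euclidean projections of $Y$ on
$$\mathcal P_1=\{\rho:\|Z'\rho\|_\infty\le n\lambda\},\qquad\mathcal P_2=\{\rho:|Z_j'\rho|\le nw_j\text{ for all }j\}\subset\mathcal P_1,$$
and $\mathrm{RSS}_0=\|\rho_2\|^2$. Put $R_0=\sqrt{n\kappa_n}$. By Lemma A.1, whp $\mathcal P_1$ contains $\min\{1,R_0/\|Y\|\}Y$ and lies in a ball of radius $(1+o_p(1))R_0$. Hence
$$\min\{\|Y\|,R_0\}\le\|\rho_1\|,\qquad\max\{\|\rho_1\|,\|\rho_2\|\}\le(1+o_p(1))\min\{\|Y\|,R_0\}. \tag{A.4}$$

Almost surely, the lasso solution is unique and its active set $\mathcal A$ has size $k\le N$ (Tibshirani, 2013). When $k\ge1$, let $X$ hold the active columns multiplied by their signs. From now on, $\gamma\in(0,\infty)^k$ denotes their coefficients. Put $e=\rho_1/\|\rho_1\|$ and $\nu=n\lambda/\|\rho_1\|$. The optimality conditions give
$$X=\nu e1'+G,\qquad e'G=0,\qquad Y=\zeta e+G\gamma,\qquad\zeta=\|\rho_1\|+\nu1'\gamma.$$
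On $\{k\ge1\}$, whp $\|Y\|>R_0$ and $\|Y-\rho_1\|\le\|Y\|-R_0$. This implies $R_0\|Y\|/\|\rho_1\|\le\zeta\le\|Y\|$, so
$$\|\rho_1\|\ge R_0,\qquad\nu\sim\sqrt{2L},\qquad\zeta\sim\sqrt n\,\tau. \tag{A.5}$$

**Lemma A.3.** *Condition on $\mathcal A\neq\emptyset$, the signs, and $\rho_1$.*

*(a) The inactive columns are independent of $(\gamma,G)$. They are independent standard Gaussian vectors conditioned on $|Z_j'e|\le\nu$.*

*(b) The density of $\gamma$ is proportional to*
$$\exp\{-\zeta^2/(2\tau^2)\}\,(1+\|\gamma\|^2/\tau^2)^{-(N+1)/2}\,\{N-k+\nu^2k+(\nu1'\gamma/\tau)^2\}.$$

*(c) Given also $\gamma$, the matrix $G$ has density proportional to $\det(X'X)$ with respect to a law $P_0$. Under $P_0$, its $N-1$ rows in an orthonormal basis of $e^\perp$ are i.i.d. $N(0,\Omega)$, where $\Omega=(I+\gamma\gamma'/\tau^2)^{-1}$.*

*Proof.* Fix a candidate set and signs, so that $X$ is standard Gaussian. The linear map $(\gamma,\rho)\mapsto(Y,s)=(X\gamma+\rho,X'\rho)$ has Jacobian $\det(X'X)$. Write its inverse as $(\gamma(Y,s),\rho(Y,s))$. Let $\varphi_\varsigma$ denote a centered isotropic normal density with variance $\varsigma^2$.

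Let $F$ be continuous, with compact support on which $\rho\ne0$ and $X$ has full rank. Then
$$\mathrm EF(X,\gamma(Y,s),\rho(Y,s))=\iint\varphi_{\|\rho\|}(s)\,\mathrm E\big[F(X,\gamma,\rho)\varphi_\tau(X\gamma+\rho)\det(X'X)\,\big|\,X'\rho=s\big]\,d\gamma\,d\rho.$$
Indeed, the change of variables shows that the two sides agree after integration against any test function of $s$, and both sides are continuous in $s$.

Take $s=n\lambda1$. The candidate is the lasso solution exactly when $\gamma>0$ and $|Z_j'\rho|\le n\lambda$ for the other columns. This proves (a). Since $\|X\gamma+\rho\|^2=\zeta^2+\|G\gamma\|^2$, it also proves (c).

To obtain (b), integrate out $G$. The factor $\exp\{-\|G\gamma\|^2/(2\tau^2)\}$ contributes $(\det\Omega)^{(N-1)/2}$. The rank-one determinant formula and the mean of a Wishart determinant give
$$\mathrm E_0\det(\nu^211'+G'G)=\det\Omega\,\frac{(N-1)!}{(N-k)!}\,(N-k+\nu^21'\Omega^{-1}1).$$
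Multiplying these factors gives (b). ∎

For $j\in\mathcal A$, define the rescaled coefficient
$$s_j=\frac{\sqrt{2nL}}{\tau}\gamma_j=\frac{\delta\gamma_j}{a\lambda},$$
and let $H(s)=|\{j\in\mathcal A:s_j<s\}|$. The weight $w_j$ vanishes exactly when $s_j\ge\delta$. The next lemma shows that the $s_j$ behave like standard exponential variables.

**Lemma A.4.** *We have $N-k=O_p(n\delta/L)$, and $\max_js_j\le4\log n$ whp. Suppose that $\delta=o(L)$, and let $s$ be a bounded positive sequence. Then $H(s)=O_p(ns)$, and $H(s)\sim n\{1-\exp(-s)\}$ if $ns\to\infty$.*

*Proof.* The map $Y\mapsto\rho_1$ is Lipschitz with divergence $N-k$ almost everywhere (Tibshirani and Taylor, 2012). On the event in Lemma A.1(b), Stein's identity gives
$$\mathrm E[N-k\mid Z]=\mathrm E[Y'\rho_1\mid Z]/\tau^2\le2R_0\sqrt n/\tau=n\delta/(aL).$$

For the other claims, condition as in Lemma A.3, with $\nu=(1+o(1))\sqrt{2L}$. Put $\bar\zeta=\zeta/(\sqrt n\tau)$, which increases in each $s_j$ at rate at most $1/n$. Let $q$ be the density of $(s_j)$. The term in braces in Lemma A.3(b) is at least $N$, so differentiation gives
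$$-\partial_j\log q=(1+o(1))\bar\zeta+O(s_j/L), \tag{A.6}$$
where the last term is nonnegative.

On $\{\bar\zeta\ge3/4,\ s_j>4\log n\}$, lowering $s_j$ by $4\log n$ multiplies $q$ by at least $n^2$. This event thus has probability at most $n^{-2}$. A union bound and (A.5) give the bound on the maximum.

Choose $\epsilon_n\to0$ with $\epsilon_n\ge n^{-1/2}$ such that $|\bar\zeta-1|\le\epsilon_n$ whp. Condition on all but one or two of the $s_j$, and suppose that setting the free coordinates to zero gives $|\bar\zeta-1|\le4\epsilon_n$. By (A.6) and dominated convergence, their conditional density converges to that of independent standard exponentials. The convergence is uniform on bounded sets and over such conditionings.

Let $\mathcal G=\{|\bar\zeta-1|\le3\epsilon_n\}$ and $m=k\{1-\exp(-s)\}$. It follows that
$$\mathrm E[H(s)1_{\mathcal G}]=(1+o_p(1))m,\qquad\mathrm E[H(s)\{H(s)-1\}1_{\mathcal G}]\le(1+o(1))m^2.$$
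For the lower bound in the first relation, note that setting one coordinate to zero gives $|\bar\zeta-1|\le2\epsilon_n$ whp. On that event, $\mathcal G$ holds for every value of the coordinate below $s$. Since $k\sim n$, Markov's and Chebyshev's inequalities complete the proof. ∎

**Lemma A.5.** *Condition as in Lemma A.3(c). Then $\|G\|\le10\sqrt n$ whp. Let $\mathcal A=T\cup I$ be a partition with $T\ne\emptyset$ and $D=N-|T|\ge1$, and let $P_T^\perp$ project onto the orthogonal complement of the columns of $X_T$. Then*
$$\|P_T^\perp Y\|^2=\big(\mu\omega+\varsigma\sqrt{1-\omega^2}\,W_0\big)^2+\varsigma^2W_2, \tag{A.7}$$
*where, with $\tau_I^2=\tau^2+\|\gamma_I\|^2$,*
$$\varsigma=\frac{\tau\|\gamma_I\|}{\tau_I},\qquad\mu=\zeta-\frac{\tau^2}{\tau_I^2}\nu1'\gamma_T,\qquad\omega^2=\frac{W_1}{W_1+\nu^2\{|T|+(1'\gamma_T/\tau_I)^2\}}.$$
*Any event determined by $(W_0,W_1,W_2)$ has probability at most $81\sqrt{\pi_0}$. Here $\pi_0$ is its probability when these variables are independent $N(0,1)$, $\chi^2(D)$, and $\chi^2(D-1)$.*

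*Proof.* Let $\tilde G=G\Omega^{-1/2}F$ for an orthogonal matrix $F$. Under $P_0$, its columns are independent standard Gaussian vectors in $e^\perp$. Up to a constant factor, $\det(X'X)$ is the Gram determinant of these columns shifted by fixed multiples of $e$. It is therefore a nonnegative polynomial $Q$ of degree at most four in any two columns.

Gaussian hypercontractivity (Janson, 1997, Theorem 5.10) gives $\|Q\|_{L^4}\le9\|Q\|_{L^2}$. Hölder's inequality then gives $\|Q\|_{L^2}\le81\|Q\|_{L^1}$. By the Cauchy–Schwarz inequality, given all but two columns, each probability is at most $81$ times the square root of its value under $P_0$.

In particular, for each unit vector $f$,
$$\Pr(\|G\Omega^{-1/2}f\|>5\sqrt N)\le81\exp(-4N).$$
A $1/2$-net with at most $5^N$ points and the bound $\|\Omega\|\le1$ give the bound on $\|G\|$.

Next, choose $F$ by Gram–Schmidt with three properties. The first $|T|-1$ columns of $\tilde G$ span $\{G_Tf:1'f=0\}$. The first $|T|$ span the columns of $G_T$. The next column carries the remaining part of $G\gamma$. Gaussian regression gives
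$$G\gamma=(\tau/\tau_I)^2G_T\gamma_T+\varsigma\tilde G_{|T|+1}.$$
If $I$ is empty, then $\varsigma=0$ and we use an auxiliary Gaussian column. Since $P_T^\perp G_T=-\nu P_T^\perp e1'$, we obtain
$$P_T^\perp Y=P_T^\perp(\mu e+\varsigma\tilde G_{|T|+1}).$$

Let $W_1$ be the squared distance of $\tilde G_{|T|}$ from the span of the preceding columns. Then
$$\min_{1'f=1}\|G_Tf\|^2=\frac{W_1}{1'(\Omega_{T,T})^{-1}1},\qquad(\Omega_{T,T})^{-1}=I_{|T|}+\gamma_T\gamma_T'/\tau_I^2.$$
Hence $\|P_T^\perp e\|^2=\min_f\{(1-\nu1'f)^2+\|G_Tf\|^2\}=\omega^2$.

The range of $P_T^\perp$ is the orthogonal sum of the line through $P_T^\perp e$ and a $(D-1)$-dimensional subspace of $e^\perp$. Resolving $\tilde G_{|T|+1}$ along these gives (A.7). Under $P_0$, the $W_i$ have the stated joint law conditionally on all columns other than $|T|$ and $|T|+1$. The probability bound follows. ∎

### A.4 Proofs of results for large alternatives

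*Proof of Theorem 4.1.* In terms of $\delta$,
$$n\mathcal R_n(\tau)=n^2\lambda^2\Big(\frac{a^2\delta^2}3+\frac\delta{4L^2}\Big),\qquad R_0^2=\frac{n\tau^2\delta^2}{4a^2L^2}.$$
Part 1 gives a fact about the support of the second step. By passing to subsequences, it then suffices to treat the four ranges of $\delta$ in Parts 2–5.

**Part 1.** Fix $\epsilon\in(0,1)$ and let $\mathcal E=\{k\ge1,\ \|\rho_2\|\le(1-\epsilon)R_0\}$. We claim that on $\mathcal E$, whp, every second-step solution is supported in $\mathcal A$.

Let $\rho^\dagger$ be the projection of $Y$ on
$$\{\rho:\|\rho\|\le(1-\epsilon)R_0,\ |X_j'\rho|\le nw_j\text{ for }j\in\mathcal A\}.$$
It is determined by $(\rho_1,\gamma,G)$. The conditioning event in Lemma A.3(a) has probability at least $1/2$ when $\nu\ge1$. The conditional probability that $|Z_j'\rho^\dagger|\ge n\lambda$ for some $j\notin\mathcal A$ is therefore at most $4p\bar\Phi(\sqrt{2L})\to0$.

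Thus $\rho^\dagger\in\mathcal P_2$ whp. On $\mathcal E$, the vector $\rho_2$ also lies in the displayed set, so $\rho_2=\rho^\dagger$. The constraints outside $\mathcal A$ are then strict, which proves the claim.

**Part 2: $\delta/\log n\to\infty$.** Lemma A.4 gives $\max_j\gamma_j=o(\lambda)$ whp. By (2.1), $\mathcal P_2\supset(1-o(1))\mathcal P_1$. The argument for (A.4) gives $\|\rho_2\|^2/n\sim\min\{\tau^2,\kappa_n\}$. This is the claim, because $\mathcal R_n/\kappa_n\to\infty$.

**Part 3: $\delta_0\le\delta=O(\log n)$ for a constant $\delta_0>0$.** Here $k\sim n$, and the minimum in the theorem is $\kappa_n$. By (A.4), it suffices to show that $\Pr(\mathcal E)\to0$.

Let $I_0=\{j\in\mathcal A:s_j<\epsilon\delta_0/(2a)\}$. For $j\in I_0$, we have $w_j\ge(1-\epsilon/2)\lambda$. On $\mathcal E$, we also have $|\nu e'\rho_2|\le(1-\epsilon)n\lambda$ by (A.5). Any $j\in I_0$ in the second-step support must therefore satisfy $|G_j'\rho_2|\ge\epsilon n\lambda/2$. Since $\|G\|\le10\sqrt n$, there are $O(n/L)$ such indices.

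Remove them from $I_0$ to obtain $I$, and put $T=\mathcal A\setminus I$. By Part 1, $T$ contains the second-step support, so $\|\rho_2\|\ge\|P_T^\perp Y\|$. Lemma A.4 gives $D\asymp n$ and $\varsigma^2\asymp\tau^2/L$.

Given $\gamma$, there are $\exp\{o(n)\}$ possible sets $I$. Lemma A.5 and a union bound give $W_2\ge D/2$ for all of them whp. Thus $\|\rho_2\|^2/R_0^2$ is at least a constant multiple of $L/\delta^2$, which diverges by (A6). This contradicts $\mathcal E$.

**Part 4: $\delta\to0$ and $n\delta\to\infty$.** Fix $f\in(0,1]$ and let $I_f=\{j\in\mathcal A:s_j<f\delta\}$. Consider the sets $I\subset I_f$ that omit at most a prescribed number $o(n\delta)$ of indices, and put $T=\mathcal A\setminus I$. Applying Lemma A.4 at fixed multiples of $\delta$ gives, uniformly over these sets,
$$D\sim fn\delta,\qquad\varsigma^2\sim\|\gamma_I\|^2\sim f^3n\delta a^2\lambda^2/3.$$

There are $\exp\{o(n\delta)\}$ such sets. Lemma A.5 and the chi-square tail bounds give $W_1\sim D$, $W_2\sim D$, and $W_0^2=o_p(D)$ uniformly over them. By (A.5), $(1'\gamma/\tau)^2=O_p(n/L)$, so $\omega^2\sim f\delta/(2L)$. Also,
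$$0\le\mu-\|\rho_1\|\le\nu1'\gamma_I+\zeta\|\gamma_I\|^2/\tau^2=O_p(\sqrt L\,n\delta\lambda).$$
Hence $\mu\omega=\|\rho_1\|\omega+o_p(n\lambda\delta)$. Substituting into (A.7), we obtain uniformly
$$\|P_T^\perp Y\|^2\sim n^2\lambda^2\Big(\frac{f^4a^2\delta^2}3+\frac{f\delta}{4L^2}\Big). \tag{A.8}$$

For the upper bound, take $T_1=\mathcal A\setminus I_1$, the set of zero weights. Then $X_{T_1}'\rho_2=0$. Since $0\in\mathcal P_2$, we have $\|\rho_2\|^2\le Y'\rho_2=(P_{T_1}^\perp Y)'\rho_2$. Therefore
$$\|\rho_2\|\le\|P_{T_1}^\perp Y\|, \tag{A.9}$$
and (A.8) gives $\|\rho_2\|^2\le(1+o_p(1))n\mathcal R_n$.

For the lower bound, work on $\mathcal E$ and take $f<1$. For each of the $|T_1|\sim n$ indices in $T_1$, we have $\nu e'\rho_2=-G_j'\rho_2$. The bound on $\|G\|$ gives $|\nu e'\rho_2|=O(\|\rho_2\|)$, and hence $\|X'\rho_2\|^2=O(n\|\rho_2\|^2)$ whp.

Each $j\in I_f$ in the second-step support has $|X_j'\rho_2|\ge(1-f)n\lambda$. Whp, the number of such indices is therefore
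$$O\Big(\frac{\|\rho_2\|^2}{n\lambda^2}\Big)=O\{n\delta(\delta+L^{-2})\}=o(n\delta).$$
Removing them from $I_f$ gives a set $I$ to which (A.8) applies. Its complement $T$ contains the support by Part 1.

We conclude that, whp, either $\|\rho_2\|>(1-\epsilon)R_0$ or $\|\rho_2\|^2\ge(1-o_p(1))f^4n\mathcal R_n$. Let $\epsilon\downarrow0$ and $f\uparrow1$. Together with (A.4) and $\tau^2/\kappa_n\to\infty$, this proves (a).

**Part 5: $n\delta=O(1)$.** Inequality (A.9) still holds, and Lemma A.4 gives $D=N-|T_1|=O_p(n\delta)$. If $D=0$, then $\rho_2=0$. This occurs whp when $n\delta\to0$, and then the gradient of $\ell_n$ vanishes and $T_S=0$.

If $D\ge1$, then in (A.7) the $W_i$ are $O_p(1)$. We also have $\varsigma=O_p(\lambda)$, $\omega^2=O_p(1/(nL))$, and $\mu=O_p(R_0)$. Hence $\|\rho_2\|^2=O_p(n\lambda^2)=o_p(n)$, which proves (b). ∎

*Proof of Corollary 4.1.* The Wald statistic equals its oracle version whp by Lemma 2.1, and so it diverges. The same argument applies to $T_L$ along subsequences with $h\to0$.

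Suppose now that $\|h\|$ is bounded away from zero. Then $\liminf\min\{\tau^2,\kappa_n\}>\sigma^2$. The function $\tau\mathcal R_n(\tau)$ is decreasing, so $\mathcal R_n(\tau)\ge\sigma^2\tau_n^*/\tau$ for $\tau\le\tau_n^*$, and the reverse inequality holds for $\tau\ge\tau_n^*$. Moreover, $\mathcal R_n\ge\sigma^2$ forces $n\delta\to\infty$ because $\lambda\to0$. By Theorem 4.1, $\hat\phi T_L/n$ is whp bounded away from zero. It is positive in the first case of the corollary and negative in the second. ∎

*Proof of Corollary 4.2.* We first bound the support size at a given level $\lambda$. Suppose that $N+1$ constraints of $\mathcal P_2$ were tight at one point. The linear dependence among their columns would give a relation $\sum_j\pm f_jw_j=0$. For each fixed set of columns, the unit null vector $f$ is uniformly distributed up to sign.

At most $N$ weights vanish. The others either equal $\lambda$ or are nonconstant affine functions of distinct $\gamma_j$, and $\gamma$ has a density given $Z$ and $\mathcal A$. The relation thus has probability zero. Consequently, the second-step solution is almost surely unique, and $\|\hat\beta_0\|_0\le n+d$.

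For $j\in T_1$, moving $Y$ slightly along $X_j$ leaves all the weights unchanged and translates the $j$th second-step coefficient. By Fubini's theorem, that coefficient is almost surely nonzero. Lemma A.4 now gives
$$n+d-\|\hat\beta_0\|_0=O_p(1+n\min\{\delta,1\}).$$

We claim that at each candidate level,
$$c_n(n+d-\|\hat\beta_0\|_0)=o_p(n+\mathrm{RSS}_0). \tag{A.10}$$
This is immediate if $c_n\delta\to0$. Suppose instead that $c_n\delta$ is bounded away from zero, so that $n\delta\to\infty$. Consider the three quantities
$$\tau^2,\qquad \kappa_n=\frac{\tau^2\delta^2}{4a^2L^2},\qquad \mathcal R_n\ge\frac{\tau^2\delta^4}{6L}.$$
Since $\tau^2\gg c_n^4L$, each is of larger order than $c_n\min\{\delta,1\}$. Theorem 4.1(a) then gives (A.10).

At the candidate with $\lambda=O(c_n/\sqrt n)$, we have $\mathcal R_n\to0$. Its residual sum of squares is therefore $o_p(n)$. Comparing the criterion at this candidate and at the selected level gives
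$$\mathrm{RSS}_0/2\le o_p(n)+c_n(n+d-\|\hat\beta_0\|_0)$$
at the selected level. By (A.10), $\mathrm{RSS}_0=o_p(n)$. The full model fit equals the oracle at every candidate level whp, so $T_L<0$ whp. ∎
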